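\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bar x}
\newcommand{\Uinf}{U^\alpha_\infty}
\newcommand{\Uone}{U^A_1}
\newcommand{\UM}{U_M}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{hyp}{Hypothesis}
\newtheorem{remark}{Remark}

\title{\LARGE\bf The cost of steepest descent in the control of collective dynamics with time-varying weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the four steepest descent feedbacks proposed by Pouradier Duteil and Piccoli for steering opinion dynamics through the agents' weights of influence. The interaction kernel is any positive Lipschitz function. Three of the feedbacks reach every generic interior target once the control bound is large enough. The fourth, which is sparse and lets the total mass vary, can fail for every bound, already with four agents on a line or with equal weights in the plane. We also construct systems of $2n$ agents in dimension $2n-1$ whose target is reachable with a bound polynomial in $n$. On these systems, for large $n$, the mass-conserving $\ell^\infty$ feedback needs a bound of $2^n$, which is sharp up to a polynomial factor. The mass-varying $\ell^\infty$ feedback needs more than $\exp(2^n)$.
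\end{abstract}

\section*{Introduction}

Optimal controls for large groups of interacting agents are hard to compute. A common substitute is to choose, at each instant, the control that makes a Lyapunov function decrease fastest. For alignment models this principle gives sparse stabilizing feedbacks \cite{CFPT}. It is natural to ask how much is lost by using it.

We address this question for opinion dynamics with time-varying weights of influence, a model introduced in \cite{MPP}. Pouradier Duteil and Piccoli \cite{PP} let a controller act on the growth rates of the weights. They proved that the barycenter can be brought arbitrarily close to any interior point of the initial convex hull, provided the control is strong enough. They then proposed four steepest descent feedbacks, corresponding to an $\ell^\infty$ or $\ell^1$ bound, with or without conservation of the total mass. In their simulations all four reach the target, and the mass-varying ones do so faster. A related feedback acting on the edges of a network was studied in \cite{NGW}. To our knowledge, neither a convergence theorem nor a lower bound was known for the four feedbacks of \cite{PP}.

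We first show that three of them reach generic interior targets exactly, given enough strength (Theorem \ref{th:conv}). We then show that this strength can be far larger than the one needed for controllability. We build a family of systems, of growing dimension, in which the initial weights and the distance from the target to the boundary are only polynomially small. A control of polynomial strength reaches the target. Steepest descent under an $\ell^\infty$ bound needs exponential strength with mass conservation (Theorem \ref{th:exp}), and at least doubly exponential strength without it (Theorem \ref{th:dexp}). Lastly, we show that the remaining feedback admits no convergence theorem: it can miss an interior target whatever its strength (Theorems \ref{th:line} and \ref{th:plane}). For both types of bound, allowing the mass to vary can therefore make steepest descent much worse.

The closest negative result for opinion dynamics is \cite[Prop.~3.1]{NGW}, where the control speed is fixed and a target near the boundary leaves the shrinking hull. We use this effect too, but our targets are reachable, and only the feedback loses them. A numerical failure of a sparse feedback in a strongly repulsive Cucker--Dong system is reported in \cite{BF}. Several ideas come from optimization. Chains of saddles with geometrically growing waiting times appear in \cite{Du}. Related exponential and doubly exponential bounds are known for policy gradient methods and for learning in potential games \cite{Li,PPSC,APPS}. Our chain is a modification of Nesterov's tridiagonal quadratic \cite{Nes}, and the sparse failure is a form of jamming \cite{Wol}. The results of these works do not apply to the present feedbacks. In particular, our second exponential has a cause specific to this model: the feedback inflates the total mass, which accelerates the collapse of the hull.

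\section{Control problems}

Consider $N$ agents with positions $x_i\in\R^d$ and weights $m_i$. Following \cite{PP}, they evolve according to
\begin{equation}\label{eq:sys}
\dot x_i=\frac1M\sum_j m_j a_{ij}(x_j-x_i),\qquad \dot m_i=m_iu_i,
\end{equation}
where $a_{ij}=a(\|x_i-x_j\|)$ and $M=\sum_i m_i^0$. The kernel $a$ is fixed throughout.

\begin{hyp}\label{hyp}
The initial weights are positive and the initial positions have diameter at most $1$. On $[0,1]$, the kernel is Lipschitz and satisfies $0<a_-\le a\le a_+$.
\end{hyp}

This covers the Gaussian kernel used in \cite{PP}. We sometimes change the unit of length, which leaves the coefficients $a_{ij}$ unchanged. Given a target $x^*$, set
\[
p_i=\frac{m_i}{\sum_j m_j},\quad \ell=\ln\frac{\sum_j m_j}{M},\quad \bx=\sum_i p_ix_i,\quad X=\|\bx-x^*\|^2,\quad g_i=\langle \bx-x^*,x_i-\bx\rangle .
\]
Since $a_{ij}=a_{ji}$, the interactions do not move $\bx$, and
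\begin{equation}\label{eq:basic}
\dot X=2\sum_i p_ig_iu_i,\qquad \sum_i p_ig_i=0,\qquad \dot p_i=p_i(u_i-\dot\ell),\qquad \dot\ell=\sum_i p_iu_i .
\end{equation}
The constraints on the control values are
\[
\Uinf=\{\max_i|u_i|\le\alpha\},\qquad \Uone=\Big\{\sum_i|u_i|\le A\Big\},\qquad \UM=\Big\{\sum_i m_iu_i=0\Big\}.
\]
We call $\alpha$ or $A$ the \emph{strength} of the control.

\begin{definition}
Let $U$ be one of $\Uinf$, $\Uone$, $\Uinf\cap\UM$, $\Uone\cap\UM$. A \emph{steepest descent trajectory} for $U$ is a solution of \eqref{eq:sys} such that, at almost every time, $u$ minimizes $\sum_i p_ig_iu_i$ over $U$.
\end{definition}

The set of minimizers is nonempty, convex and compact, and it is upper semicontinuous in the state. Hence these trajectories exist, and the minimizing condition is preserved under locally uniform limits \cite{AC}. They include the Filippov solutions for any tie-breaking rule. Along them $X$ is nonincreasing, since $0\in U$.

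\begin{problem}
For which strengths do the steepest descent trajectories drive $\bx$ to $x^*$?
\end{problem}

The motion of the agents is governed by the clock $\tau(t)=\int_0^te^{\ell}$.

\begin{prop}\label{prop:clock}
Let $D$ be the initial diameter, let $\phi$ be a linear form of norm at most $1$, and let $\Phi=\max_i\phi(x_i)$. For any control,
\begin{equation}\label{eq:clock}
\dot\Phi\le-a_-\dot\tau\,(\Phi-\phi(\bx))\le0,\qquad \|x_i-x_i^0\|\le a_+D\tau .
\end{equation}
Suppose also that $\Phi(0)\le\phi(x^*)+\eta$, and that $\|\bx(t^*)-x^*\|\le\eta$ for some $t^*$. If $\gamma>0$ and $\phi(\bx)\le\phi(x^*)-\eta-\gamma$ on $[0,t]$, then $t<t^*$ and $\tau(t)\le 2\eta/(\gamma a_-)$.
\end{prop}

\begin{proof}
If $\phi(x_i)=\Phi$, then $\phi(\dot x_i)=\dot\tau\sum_jp_ja_{ij}(\phi(x_j)-\Phi)$, and every term is nonpositive. This gives the first inequality. So the convex hull shrinks, and $\|\dot x_i\|\le a_+D\dot\tau$.

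For the last claim, $\phi(\bx(t^*))\ge\phi(x^*)-\eta$. Hence $t<t^*$, and $\Phi\ge\phi(x^*)-\eta$ on $[0,t]$. On this interval $\Phi$ decreases by at most $2\eta$, while $\dot\Phi\le-a_-\gamma\dot\tau$.
\end{proof}

We will often use the \emph{fast time} $s=\alpha t$ (or $s=At$) and divide the control by its strength. Equations \eqref{eq:basic} and \eqref{eq:clock} keep their form, the control has strength $1$, and $\dot\tau=e^\ell/\alpha$ (or $e^\ell/A$).

\begin{theorem}\label{th:conv}
Let $x^*$ lie in the interior of the initial convex hull, and in no affine hull of $d$ or fewer initial positions. Let $U$ be $\Uinf$, $\Uinf\cap\UM$ or $\Uone\cap\UM$. If the strength is large enough, every steepest descent trajectory satisfies $\bx=x^*$ from some finite time on.
\end{theorem}

\begin{proof}
Take $x^*=0$ and use fast time. Set $Q(p,x,\omega)=\max_{i,j}p_ip_j\langle\omega,x_j-x_i\rangle\ge0$. It vanishes exactly when $\langle\omega,x_i\rangle$ is constant on the support of $p$. The control whose only nonzero entries are $u_i=p_j$ and $u_j=-p_i$ is admissible, so
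\begin{equation}\label{eq:Q}
\dot X\le-2Q(p,x,\bx).
\end{equation}
Suppose that there are trajectories of arbitrarily large strength that never reach $0$. Since $|\ell|\le s$, their positions tend to $x^0$ locally uniformly. A subsequence converges to a steepest descent trajectory of the system with frozen positions $x\equiv x^0$. We claim that $\bx\to0$ along this limit.

Along it, $Q(p,x^0,\bx)$ is integrable and Lipschitz in time, so it tends to $0$. At each limit point of $p$, the barycenter is thus the projection of $0$ on the affine hull of the support, and $g_i=0$ on the support. There are finitely many such projections, so $\bx$ converges to one of them, say $z$.

Suppose that $z\ne0$. Let $J$ be the set of indices minimizing $\langle z,x_i^0\rangle$, and let $P=\sum_{i\in J}p_i$. As $0$ is interior, $g_i$ has a negative limit for $i\in J$. Hence $P\to0$. For large times, $g_i<0$ and $g_i<g_j$ for all $i\in J$ and $j\notin J$. If $U=\Uinf$, then $u_i=1$ on $J$, so $\dot P\ge0$. If $U\subset\UM$ and $\dot P<0$, there are $i\in J$ and $j\notin J$ with $u_i<0<u_j$. Replacing these by $u_i+\varepsilon p_j$ and $u_j-\varepsilon p_i$ gives a better admissible control, which is impossible. In all cases $P>0$ is eventually nondecreasing. This contradiction proves the claim.

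By the assumption on the target, $Q(p,x^0,\omega)>0$ whenever $\sum_ip_ix_i^0=0$ and $\|\omega\|=1$. By compactness, there is $\delta>0$ such that $Q(p,x,\omega)\ge\delta$ whenever $\|\omega\|=1$, $\|\bx\|\le\delta$ and $\max_i\|x_i-x_i^0\|\le\delta$. Choose $S$ such that the limit trajectory has $\|\bx(S)\|<\delta$. Far enough along the subsequence, we also have $\|\bx(S)\|<\delta$, and the displacements are at most $\delta$ on $[0,S+1]$. Then \eqref{eq:Q} gives $\frac{d}{ds}\|\bx\|\le-\delta$ on $[S,S+1]$, a contradiction. Once $X$ vanishes, it remains zero.
\end{proof}

\section{Control with mass conservation}\label{sec:cons}

We now construct the systems used for both $\ell^\infty$ feedbacks. Fix an integer $L\ge1$ and let $n$ be large. The symbols $O$ and $o$ refer to $n\to\infty$. They may depend on $a_\pm$ and $L$, but not on the time, the indices, the strength or the trajectory. Set
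\[
H=n^4,\qquad K=n^{10},\qquad \eta=n^{-20},\qquad c_j=10(n+1-j).
\]
Let $\mathcal T=\{1,\dots,n\}\cup\{2',\dots,n'\}$, let $(e_v)_{v\in\mathcal T}$ be an orthonormal basis of $\R^{2n-1}$, and put $e_{n+1}=0$. Define
\[
w_j=e_{j+1}-e_j,\qquad w_{j'}=e_j-e_{j'},\qquad b=He_1+\sum_{j=2}^n(\eta e_{j'}-2c_je_j).
\]
There are $2n$ agents, indexed by $\{0\}\cup\mathcal T$. The positions and the target are
\[
x_0^0=b,\qquad x_v^0=b+Kw_v,\qquad x^*=0 .
\]
Write $f_v=Kp_v$ for $v\in\mathcal T$. The initial weights are given by $M=1$ and
\[
f_1(0)=1,\qquad f_j(0)=n^{-L},\qquad f_{j'}(0)=c_j\qquad(2\le j\le n).
\]
The diameter is less than $3K$. We denote by $\Cn$ these data with all lengths divided by $3K$, so that Hypothesis \ref{hyp} holds. Unless stated otherwise, proofs use the undivided lengths.

Let $B$ be the matrix with columns $w_v$. Set $y=\sum_ip_ix_i^0=b+Bf$ and $\Delta_v=-\langle y,w_v\rangle$. With $y_{n+1}=0$, we have
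\begin{equation}\label{eq:levels}
\begin{gathered}
y_1=H-f_1,\qquad y_j=-2c_j+f_{j'}+f_{j-1}-f_j,\qquad y_{j'}=\eta-f_{j'}\qquad(2\le j\le n),\\
\Delta_j=y_j-y_{j+1},\qquad \Delta_{j'}=y_{j'}-y_j .
\end{gathered}
\end{equation}
One can picture a row of tanks $1,\dots,n$ ending in a sink, with a side tank $j'$ feeding tank $j$. Agent $v$ is the pipe leaving tank $v$. Then $f_v$ is the amount sent through that pipe, $y_v$ is a water level, and $\Delta_v$ is the drop along the pipe.

The sum of $(Bf)_{v'}$ over $v'=v$ and all tanks $v'$ upstream of $v$ equals $-f_v$. So $B^{-1}$ has entries in $\{0,-1\}$, and $\|B^{-1}\|\le2n$. Also $\|B\|\le3$.

We first check that the target is easy to reach.

\begin{prop}\label{prop:easy}
For large $n$, all weights of $\Cn$ are at least $n^{-L-10}$, and its hull contains the ball $B(x^*,n^{-31})$. There is a control in $\Uone\cap\UM$, with $A=n^{O(1)}$, that brings $\bx$ to $x^*$ in finite time and yields consensus at $x^*$. With $\alpha=A$, it belongs to all four control sets.
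\end{prop}

\begin{proof}
If $\|y\|\le\eta/2$, then $f=B^{-1}(y-b)$ satisfies
\begin{equation}\label{eq:inner}
f_{j'}=\eta-y_{j'}\in[\eta/2,2\eta],\qquad f_j=H+O(n^2).
\end{equation}
These numbers are positive with sum less than $K$, so $y$ is in the hull. The first sentence follows.

Now use the units of $\Cn$, and set $r=n^{-L-31}$ and $T=r/(2a_+)$. Let $q(x)$ be the barycentric coordinates of $0$ in the simplex with vertices $x_i$. Solve the equation for $x$ with
\[
m(t)=(1-t/T)\,m^0+(t/T)\,q(x(t)).
\]
Up to time $T$ the agents move by at most $r/2$, so the simplex contains $B(0,r/2)$ and has diameter at most $1$. The gradients of its barycentric coordinate functions therefore have norm in $[1,1/r]$. Hence $q_i\ge r/2$, and differentiating $\sum_iq_ix_i=0$ gives $|\dot q_i|\le a_+/r$. The solution thus exists on $[0,T]$, and $|u_i|=|\dot m_i|/m_i\le6a_+/r^2$. We have $\bx(T)=0$. Taking $u=0$ afterwards gives consensus at $0$ by \eqref{eq:clock}.
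\end{proof}

Consider now a steepest descent trajectory for $\Uinf\cap\UM$ or $\Uinf$, in fast time. Then $\|\bx\|\le2H$, $|\dot\ell|\le1$ and $\dot f_v=f_v(u_v-\dot\ell)$. In particular, $\dot f_v\ge0$ when $u_v=1$, and $\dot f_v\le0$ when $u_v=-1$.

Let $\xi=\max_i\|x_i-x_i^0\|$. Let $\tilde B$ be the matrix with columns $(x_v-x_0)/K$, and let $\tilde\Delta=-\tilde B^T\bx$, so that $g_v-g_0=-K\tilde\Delta_v$. Whenever $\xi\le n^{-9}$, we have
\begin{equation}\label{eq:pert}
\|\bx-y\|\le\xi,\quad \|\tilde B-B\|=O(n^{-18}),\quad \|\tilde B^{-1}\|\le3n,\quad |\tilde\Delta_v-\Delta_v|\le2\xi,\quad g_0=O(H^2)=o(K).
\end{equation}
Moreover $\|f\|\le2n\|y-b\|=O(n^5)$, so $p_0=1-o(1)$. Agent $0$ can then balance any choice of $(u_v)\in[-1,1]^{\mathcal T}$. With mass conservation, this gives
\begin{equation}\label{eq:consrule}
u_v=\sgn\tilde\Delta_v\ \text{ if }\tilde\Delta_v\ne0,\qquad \dot X=-2\sum_vf_v|\tilde\Delta_v| .
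\end{equation}
Without it, $u_v=-\sgn g_v$ if $g_v\neq0$. In both cases, whenever $\xi\le n^{-9}$,
\begin{equation}\label{eq:rule}
g_v=-K(\Delta_v+o(1)),\qquad u_v=\sgn\Delta_v\ \text{ if }|\Delta_v|\ge1 .
\end{equation}

Let $s_k$ be the first time at which $f_k=1$. The next proposition shows that the feedback suppresses each agent of the main row until the water gets to it.

\begin{prop}\label{prop:chain}
Let $n$ be large. For either $\ell^\infty$ feedback, suppose that $\|\bx\|\le\eta$ at some time. Then $0=s_1<s_2<\dots<s_{n-1}<\infty$, and:
\begin{enumerate}
\item[(i)] on $[0,s_{n-1}]$, we have $\tau\le\eta/a_-$ and $\xi\le n^{-9}$;
\item[(ii)] for $k<j\le n$, we have $u_j=-1$ a.e.\ and $|f_{j'}-c_j|\le2$ on $[0,s_k]$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $[0,S)$ be the maximal interval on which $\xi<n^{-9}$ and $f_{n-1}<1$. We first prove (ii) up to time $\min(s_k,S)$, where $f_k\le1$.

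Suppose that $f_j\le1$ and $|f_{j'}-c_j|\le2$ for all $j>k$. By \eqref{eq:levels}, $|y_j+c_j|\le3$ for $k<j\le n+1$. So for $k<j\le n$,
\[
\Delta_j\le-4,\qquad |\Delta_{j'}+2(f_{j'}-c_j)|\le1+\eta .
\]
By \eqref{eq:rule}, $u_j=-1$, and $f_{j'}$ cannot leave $[c_j-\frac32,c_j+\frac32]$. The assumed bounds thus improve to $f_j\le n^{-L}$ and $|f_{j'}-c_j|\le\frac32$. They hold initially, so they persist.

Taking $k=n-1$ gives $f_{n'}\ge8$, hence $\langle\bx,e_{n'}\rangle\le-7$ on $[0,S)$. Apply Proposition \ref{prop:clock} with $\phi=\langle\cdot,e_{n'}\rangle$, $\Phi(0)=\eta$ and $\gamma=2$. It gives $S<\infty$, $\tau(S)\le\eta/a_-$ and $\xi=O(K\eta)=O(n^{-10})$. Therefore $S=s_{n-1}$. The ordering of the $s_k$ follows from the bound $f_j\le n^{-L}$ above.
\end{proof}

\begin{theorem}\label{th:exp}
There is a constant $C$ such that, for large $n$, every steepest descent trajectory for $\Uinf\cap\UM$ starting from $\Cn$ has the following properties.
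\begin{enumerate}
\item[(i)] If $\alpha\le2^n$, then $\|\bx(t)-x^*\|>n^{-31}$ for all $t\ge0$.
\item[(ii)] If $\alpha\ge2^nn^C$, then $\bx$ reaches $x^*$ in finite time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If the conclusion fails, Proposition \ref{prop:chain} applies, since $3Kn^{-31}\le\eta$. Here $\ell\equiv0$, so $f_{k+1}(s_k)=n^{-L}e^{-s_k}$. As $\ln f_{k+1}$ grows at rate at most $1$,
\[
s_{k+1}\ge2s_k+L\ln n\qquad(1\le k\le n-2).
\]
Hence $\alpha=s_{n-1}/\tau(s_{n-1})\ge a_-n^{20}(2^{n-2}-1)>2^n$.

(ii) Set $\beta=n^{-L-30}$, $R=4H^2/\beta^2$ and $S=n2^nR+n+1$. By \eqref{eq:clock}, we can choose $C$ so that $\xi\le\beta/4$ on $[0,S]$. We work on this interval.

Call pipe $v$ \emph{closed} if $f_v<\beta$, and \emph{open} otherwise. Let $Z_0$ be the set of times at which some open pipe has $|\Delta_v|\ge\beta$. By \eqref{eq:consrule}, $\dot X\le-\beta^2$ on $Z_0$, so $|Z_0|\le R$. Let $Z_k$ be the union of $Z_0$ and the times at which one of the pipes $1,\dots,k$ is closed.

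Suppose that pipe $k+1$ is closed at a time outside $Z_k$, where $0\le k<n$. The levels $y_1,\dots,y_{k+1}$ agree within $n\beta$, and their sum is at least $H/2$. Also $y_{k+2}\le1$. Indeed, this level is zero if $k=n-1$. Otherwise it is negative if pipe $(k+2)'$ is closed, and at most $\eta+\beta$ if that pipe is open. Hence $u_{k+1}=1$. Similarly, outside $Z_n$ all $|y_j|\le n\beta$, so every closed side pipe has $\Delta_{j'}\ge\eta/2$ and $u_{j'}=1$.

The function $\min(\ln f_v,\ln\beta)$ starts at its maximum. So the integral of $u_v$ over the times when $v$ is closed is nonpositive. It follows that $|Z_{k+1}\setminus Z_k|\le|Z_k|$, and hence $|Z_n|\le2^nR$. For the same reason, each side pipe is closed outside $Z_n$ for a total time of at most $|Z_n|$.

Thus at some time before $S-n$, all pipes are open and all drops satisfy $|\Delta_v|<\beta$. At that time $\|\bx\|\le\eta/8$, and this bound persists. From then on, \eqref{eq:inner} gives $f_v\ge\eta/2$ for all $v$. By \eqref{eq:pert} and \eqref{eq:consrule}, $\dot X\le-\eta\|\bx\|/(3n)$. So $\bx$ vanishes within a further time $n$.
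\end{proof}

\section{Control with mass variation}

\subsection{Controls with an $\ell^\infty$ bound}

We keep the systems $\Cn$ and remove the constraint $u\in\UM$. When the water reaches a new tank, the feedback tries to shut the corresponding side pipe. It does so partly by increasing the weights of the dominant agents. We show that this goes on for an exponentially long fast time, so that the total mass becomes doubly exponential.

\begin{theorem}\label{th:dexp}
Fix $L\ge2100$ and let $n$ be large. If $\alpha\le\exp(2^n)$, then every steepest descent trajectory for $\Uinf$ starting from $\Cn$ satisfies $\|\bx(t)-x^*\|>n^{-31}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Suppose that the conclusion fails, so that Proposition \ref{prop:chain} applies. We work in fast time on $[0,s_{n-1}]$.

\medskip\noindent\emph{Step 1: the points where the descent stalls.}
For $0\le k\le n-2$, let $I_k=\{1,\dots,k\}\cup\{(k+2)',\dots,n'\}$. Define $y^k$ by equalizing the levels across the pipes of $I_k$:
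\[
y^k_j=\frac{H-2\sum_{i=2}^{k+1}c_i}{k+1},\quad y^k_{j'}=\eta\quad(j\le k+1),\qquad y^k_j=y^k_{j'}=-c_j+\frac\eta2\quad(k+2\le j\le n).
\]
Then $y^k=b+BF^k$, where $F^k$ is supported on $I_k$ and
\[
F^k_j=(1+o(1))H\,\frac{k+1-j}{k+1}\quad(j\le k),\qquad F^k_{j'}=c_j+\frac\eta2\quad(j\ge k+2).
\]
The drops $\Delta^k_v=-\langle y^k,w_v\rangle$ vanish on $I_k$. We have $\Delta^k_{k+1}=(1+o(1))H/(k+1)$, and all remaining drops are at most $-9$. Set $Y_k=\|y^k\|^2=H^2/(k+1)+O(n^5)$. Expanding the square,
\begin{equation}\label{eq:expand}
\|y\|^2=Y_k+\|y-y^k\|^2-2\sum_vf_v\Delta^k_v .
\end{equation}
Since $X=\|y\|^2+o(1)$, this gives
\begin{equation}\label{eq:energy}
X\ge Y_k-1+\|y-y^k\|^2-\frac{3H}{k+1}f_{k+1}\qquad(0\le k\le n-2).
\end{equation}

Put $\Theta=700\ln n$ and $G_k=-\ln f_{k+1}(s_k)$. By Proposition \ref{prop:chain}(ii),
\begin{equation}\label{eq:G}
G_k=L\ln n+s_k+\ell(s_k).
\end{equation}
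We prove by induction that
\begin{equation}\label{eq:ind}
X(s_k)\le Y_{k-1}-2,\qquad G_k\ge3\Theta .
\end{equation}
For $k=1$, \eqref{eq:expand} gives $X(0)=Y_0-2H+O(n)$, and $G_1=L\ln n\ge3\Theta$. Now assume \eqref{eq:ind} for some $1\le k\le n-2$. Since $\ln f_{k+1}$ grows at rate at most $2$, we have $s_{k+1}\ge s_k+G_k/2$.

\medskip\noindent\emph{Step 2: a descent inequality.}
Let $z=\sum_i\lambda_ix_i$ be the projection of $0$ on the affine hull of the \emph{current} positions $x_i$, $i\in I_k\cup\{0\}$. Here $\sum_i\lambda_i=1$, and $\lambda_i=0$ for the other agents. Set
\[
h_i=\langle z,x_i-z\rangle,\qquad \rho=\min_{i\in I_k\cup\{0\}}\frac{p_i}{\lambda_i},\qquad E=X-\|z\|^2=\|\bx-z\|^2+2\sum_ip_ih_i .
\]
The point $x_0+\tilde BF^k$ lies in this affine hull. By \eqref{eq:pert}, it is within $O(n^{-9})$ of $y^k$, and the vector of its scalar products with the columns $I_k$ of $\tilde B$ has norm $O(n^{-9})$. The Gram matrix of these columns has an inverse of norm at most $9n^2$. The normal equations therefore give $K\lambda_v=F_v^k+O(n^{-7})$ and $\|z-y^k\|=O(n^{-7})$. Consequently,
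\[
\|z\|^2=Y_k+o(1),\qquad h_v=-K(\Delta^k_v+o(1)),\qquad \lambda_0=1-o(1),\qquad K\lambda_v\ge1\quad(v\in I_k).
\]
Since $h_i=0$ exactly on $I_k\cup\{0\}$, the only negative $h_i$ is $h_{k+1}$. From $\bx-z=\tilde B(f_v-K\lambda_v)_{v\in\mathcal T}$ we also get
\begin{equation}\label{eq:rho}
1-\rho\le3n\|\bx-z\| .
\end{equation}
Write $g_i^-=\max(-g_i,0)$. Using $\sum_ip_ig_i=0$, we obtain an inequality of Polyak--\L ojasiewicz type:
\begin{equation}\label{eq:PL}
\dot X=-2\sum_ip_i|g_i|=-4\sum_ip_ig_i^-\le4\rho\sum_i\lambda_ig_i=-2\rho\big(E+\|\bx-z\|^2\big)\le-2\rho E .
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound on $\rho$.}
On $[s_k,s_{k+1}]$, the function $W=Y_{k-1}-1-X$ is nondecreasing and at least $1$. For $j\le k$, inequality \eqref{eq:energy} with index $j-1$ gives
\[
f_j\ge\frac{j}{3H}\,(Y_{j-1}-Y_{k-1}+W).
\]
For $j<k$, this is at least $(1-o(1))H(k-j)/(3k)\ge(1-o(1))F_j^k/6$. For $j=k$, it equals $kW/(3H)$. For $j\ge k+2$, Proposition \ref{prop:chain}(ii) gives $f_{j'}\ge c_j-2$. Together with $p_0=1-o(1)$, these bounds yield
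\[
\rho\ge\tfrac17\min(1,k^2W/H^2).
\]
While $W\le H^2/(4k^2)$, we have $E=Y_{k-1}-Y_k-1-W+o(1)\ge H^2/(5k^2)$. Then \eqref{eq:PL} gives $\dot W\ge W/20$. This can last for a time of at most $20\ln H^2$. Hence
\begin{equation}\label{eq:rholow}
\rho\ge1/28\quad\text{on }[s_k+160\ln n,\ s_{k+1}].
\end{equation}

\medskip\noindent\emph{Step 4: growth of the total mass.}
Let $\sigma_k=(G_k-\Theta)/2\ge\Theta$, and consider times $s_k+\sigma$ with $0\le\sigma\le\sigma_k$. Write $v=(k+1)'$. We have $f_v(s_k)\ge8$, and $\ln(f_{k+1}/f_v)$ grows at rate at most $2$. So $f_{k+1}/f_v\le e^{-\Theta}/8\le1/(8H)$. It follows that
\[
p_{k+1}|h_{k+1}|\le Hf_{k+1}\le f_v/8,\qquad p_vh_v\ge f_v,
\]
and therefore
\begin{equation}\label{eq:Elow}
E\ge\|\bx-z\|^2+f_v .
\end{equation}
Since $z$ is orthogonal to the direction of the affine hull, the terms in $\dot\lambda_i$ drop out of the derivative of $\|z\|^2$. Thus
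\[
\frac{d}{ds}\|z\|^2=2\sum_i\lambda_i\langle z,\dot x_i\rangle=2\dot\tau\sum_{i,j}\lambda_ip_ja_{ij}h_j\ge-2a_+\dot\tau\,p_{k+1}|h_{k+1}|\ge-a_+\dot\tau E .
\]
With \eqref{eq:PL}, this gives $\dot E\le(-2\rho+a_+\dot\tau)E$. As $\tau=o(1)$ and $E\le4H^2$,
\begin{equation}\label{eq:gron}
E(s_k+\sigma)\le5H^2\exp\Big(-2\int_{s_k}^{s_k+\sigma}\rho\Big).
\end{equation}
Combining \eqref{eq:rho}, \eqref{eq:rholow}, \eqref{eq:Elow} and \eqref{eq:gron}, we find $1-\rho\le\min(1,n^{11}e^{-\sigma/28})$. The integral of $1-\rho$ is thus at most $308\ln n+28$. Inserting this in \eqref{eq:gron} improves the decay rate to $2$:
\begin{equation}\label{eq:decay}
f_v(s_k+\sigma)\le E(s_k+\sigma)\le e^{\Theta-2\sigma}.
\end{equation}
But $m_v$ decays at rate at most $1$, so $\ln f_v(s_k+\sigma)\ge-\sigma-\ell(s_k+\sigma)+\ell(s_k)$. We conclude that
\begin{equation}\label{eq:mass}
\ell(s_k+\sigma)\ge\ell(s_k)+\sigma-\Theta\qquad(0\le\sigma\le\sigma_k).
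\end{equation}

\medskip\noindent\emph{Step 5: closing the induction.}
By \eqref{eq:decay}, $X\le Y_k+1$ from time $s_k+\Theta$ on. On $[s_k+\Theta,s_{k+1}]$ we have $f_{k+1}\le1$, so \eqref{eq:energy} gives $\|y-y^k\|^2\le2H$. Hence $\Delta_{k+1}\ge\Delta^k_{k+1}-2\sqrt H\ge n^3/2$, and $u_{k+1}=1$ there by \eqref{eq:rule}.

This interval has length at least $1$. During its last unit of time $f_{k+1}\ge e^{-2}$, so $\dot X\le-2p_{k+1}|g_{k+1}|\le-3$. Therefore $X(s_{k+1})\le Y_k-2$.

Put $\delta s=s_{k+1}-s_k$ and $\delta\ell=\ell(s_{k+1})-\ell(s_k)$. The function $s+\ell(s)$ is nondecreasing, so \eqref{eq:G} and \eqref{eq:mass} give
\[
G_{k+1}-G_k=\delta s+\delta\ell\ge2\sigma_k-\Theta=G_k-2\Theta .
\]
On the other hand,
\[
G_k=\int_{s_k}^{s_{k+1}}(u_{k+1}-\dot\ell)\ge\delta s-2\Theta-\delta\ell .
\]
These two inequalities imply
\begin{equation}\label{eq:rec}
G_{k+1}-2\Theta\ge2(G_k-2\Theta),\qquad \ell(s_{k+1})\ge\ell(s_k)-2\Theta .
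\end{equation}
In particular, \eqref{eq:ind} holds for $k+1$.

\medskip\noindent\emph{Step 6: conclusion.}
Take $k=n-2$. By \eqref{eq:rec}, $\sigma_k\ge2^{n-4}\Theta$ and $\ell(s_k)\ge-2(n-3)\Theta$. By \eqref{eq:mass},
\[
\ell(s_k+\sigma_k)\ge(2^{n-4}-2n)\Theta>2^n+1 .
\]
Since $|\dot\ell|\le1$ and $\tau(s_{n-1})\le1$, we obtain
\[
\alpha\ge\alpha\,\tau(s_{n-1})=\int_0^{s_{n-1}}e^{\ell}\,ds>\exp(2^n). \qedhere
\]
\end{proof}

\begin{remark}
The initial positions of $\Cn$ form a simplex, so Theorem \ref{th:conv} applies. The feedback does succeed for some finite strength.
\end{remark}

\begin{remark}
Unequal weights are not needed. Split the agents of $\Cn$ into coinciding copies of weight $n^{-L-10}$, giving $N=n^{L+10}$ equal agents. Copies stay together. For both $\ell^\infty$ sets, the mass-weighted averages of their controls range exactly over the admissible controls of $\Cn$. Merging the copies thus maps steepest descent trajectories to steepest descent trajectories. Theorems \ref{th:exp} and \ref{th:dexp} carry over, and the target remains reachable with polynomial strength.
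\end{remark}

\subsection{Sparse controls}

For $U=\Uone$, steepest descent acts only on the agents that maximize $m_i|g_i|$, provided this maximum is positive. It increases their weight if $g_i<0$ and decreases it if $g_i>0$. A heavy agent can keep being selected because it balances several lighter ones, while the agent needed to reach the target is ignored. On the line, this can make the feedback miss almost every target in the hull, in the following sense.

\begin{theorem}\label{th:line}
Let $0<\varepsilon<\frac12$ and $0<\mu<\frac{a_-}{3a_+}\varepsilon^{1+a_+/a_-}$. Take $d=1$ and
\[
x^0=(0,\,1-\varepsilon,\,1,\,1),\qquad m^0=(\mu,1,1,1).
\]
For every $x^*\in(0,1-2\varepsilon)$ and every $A>0$, all steepest descent trajectories for $\Uone$ satisfy $\bx(t)\ge1-2\varepsilon$ for all $t\ge0$.
\end{theorem}

\begin{proof}
All agents follow the same Lipschitz velocity field, so $x_1<x_2<x_3=x_4$ at all times. Set $P=x_3-\bx$, $\tau_*=\ln(1/\varepsilon)/a_-$ and $P_*=\frac\varepsilon3e^{-a_+\tau_*}$. Then $P(0)=(\mu+\varepsilon)/(3+\mu)\ge\varepsilon/3$ and $a_+\mu<a_-P_*$.

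Let $t_1\ge0$ be the largest time such that, on $[0,t_1]$, we have $\tau\le\tau_*$, $\bx\ge x^*$ and $u=(0,A,0,0)$ almost everywhere. It is finite, since $\dot\tau\ge1$ there. On this interval $\bx$ is nonincreasing, because $X$ is. So $\dot P\ge\dot x_3\ge-a_+\dot\tau P$, which gives $P\ge P_*>\mu$. Since $\sum_im_i(x_i-\bx)=0$,
\[
m_2(\bx-x_2)=2P-\mu(\bx-x_1)>P>\mu(\bx-x_1).
\]
It follows that $M\dot x_2\ge2a_-P-a_+\mu>0$, and thus $\bx>x_2\ge1-\varepsilon$.

At time $t_1$, agent $2$ is therefore the unique maximizer of $m_i|g_i|$, with $g_2<0$, and $\bx>x^*$. These conditions persist slightly beyond $t_1$, so $\tau(t_1)=\tau_*$. By \eqref{eq:clock}, $\dot x_1\ge a_-\dot\tau(1-\varepsilon-x_1)$ on $[0,t_1]$. Hence $x_1(t_1)\ge1-2\varepsilon$, and the whole hull stays above this value afterwards.
\end{proof}

\begin{remark}
By Theorem \ref{th:conv}, each of these targets is reached, for large $A$, by steepest descent over the smaller set $\Uone\cap\UM$.
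\end{remark}

In the plane, the failure occurs with equal weights and on an open set of positions and targets. With $1/10$ as the unit of length, let
\[
\zeta_1=(6,0),\qquad\zeta_2=(0,3),\qquad\zeta_3=(4,2),\qquad\zeta_i=(0,0)\quad(i\ge4).
\]

\begin{theorem}\label{th:plane}
There exist $\varepsilon>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $m_i^0=1$ and $\|x_i^0-\zeta_i\|<\varepsilon/2$ for all $i$, and let $\|x^*-\zeta_3\|<\varepsilon/2$. For every $A>0$, all steepest descent trajectories for $\Uone$ satisfy $\|\bx(t)-x^*\|>\varepsilon$ for all $t\ge0$. For each such $x^0$, these targets include a nonempty open subset of the hull.
\end{theorem}

\begin{proof}
Call a state \emph{$\theta$-regular} if $\|x_i-\zeta_i\|\le\theta$ for all $i$, $\|x^*-\zeta_3\|\le\theta$, $m_1,m_2\ge1-\theta$, and $|m_i-1|\le\theta$ for $i\ge3$. We claim that there are $\theta\in(0,1/100]$ and $N_0\ge10$ for which the following holds when $N\ge N_0$. In a $\theta$-regular state, if $i$ maximizes $m_i|g_i|$ and $m_i\le2$, then $i\in\{1,2\}$ and $g_i<0$.

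Otherwise, take counterexamples with $\theta\to0$ and $N\to\infty$. Since a maximizer has weight at most $2$, all $m_j|g_j|$ are uniformly bounded. Along a subsequence, $(p_1,p_2)\to(\pi_1,\pi_2)$ and $\bx\to z=(6\pi_1,3\pi_2)$. Put $g(\zeta)=\langle z-\zeta_3,\zeta-z\rangle$.

The sum $\sum_{j\ge4}m_jg_j=-\sum_{j\le3}m_jg_j$ is bounded, so $g(0)=0$ and $g(\zeta)=\langle z-\zeta_3,\zeta\rangle$. The total mass tends to infinity, so $\pi_jg(\zeta_j)=0$ for $j=1,2$. Hence $\pi_j\in\{0,2/3\}$. Since $\pi_1+\pi_2\le1$, three cases remain:
\[
\begin{array}{c|cccc}
(\pi_1,\pi_2)&g(\zeta_1)&g(\zeta_2)&g(\zeta_3)&g(0)\\\hline
(0,0)&-24&-6&-20&0\\
(2/3,0)&0&-6&-4&0\\
(0,2/3)&-24&0&-16&0
\end{array}
\]
In each row, the largest absolute value is attained only at $\zeta_1$ or $\zeta_2$. So along a further subsequence, the maximizer is a fixed $i\in\{1,2\}$. As $m_i\le2$, we have $\pi_i=0$, and the table gives $g(\zeta_i)<0$. This contradiction proves the claim.

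Take $\varepsilon=\theta a_-/(100a_+)$, and suppose that $\|\bx(t^*)-x^*\|\le\varepsilon$ for some $t^*$. While the state is $\theta$-regular, the claim gives $m_i\equiv1$ for $i\ge3$ and $m_1,m_2\ge1$.

Let $\phi=\langle\cdot,(\frac16,\frac13)\rangle$, so that $\phi(\zeta_1)=\phi(\zeta_2)=1$ and $\phi(\zeta_3)=4/3$. Then $\Phi(0)\le\phi(x^*)+\varepsilon$, and while the state is $\theta$-regular,
\[
\phi(\bx)\le1+\theta+\frac1{3N}\le\phi(x^*)-\varepsilon-\frac14 .
\]
Proposition \ref{prop:clock}, with $D\le10$, bounds all displacements by $80a_+\varepsilon/a_-=4\theta/5$. All the inequalities defining regularity thus hold with a margin, and the state stays $\theta$-regular forever. The last display then contradicts the choice of $t^*$.

Finally, $x_3^0$ lies in the open ball $B(\zeta_3,\varepsilon/2)$, so this ball meets the interior of the hull.
\end{proof}

\section*{Conclusion}

For generic interior targets, the controllability established in \cite{PP} is achieved by exactly three of the four steepest descent feedbacks proposed there. For the two $\ell^\infty$ feedbacks, it cannot be achieved with a strength polynomial in the number of agents, the inverse of the smallest weight fraction and the inverse distance from the target to the boundary. The advantage of mass variation seen in the simulations of \cite{PP} can also be reversed. On $\Cn$, allowing the mass to vary raises an exponential cost to at least a doubly exponential one. Under the $\ell^1$ bound, it can raise a finite cost to an infinite one.

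Theorems \ref{th:exp} and \ref{th:dexp} are asymptotic, their polynomial exponents have not been optimized, and they use a dimension that grows with $n$. We do not know whether such costs occur in a fixed dimension, or whether other systems are worse still. It also remains open whether the mass-conserving $\ell^1$ feedback, the only one left that could admit a polynomial guarantee, has one.

\end{document}
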